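\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\CAL}{\mathrm{CAL}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A pointwise proof of the calibration rate\\ of causal isotonic calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the doubly-robust calibration rate of causal isotonic
calibration, a theorem of van der Laan, Ulloa-P\'erez, Carone and Luedtke. The
calibration error is bounded one point at a time. If the point lies in a long
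block of the isotonic fit, the fitted value averages many observations. If the
block is short, the fitted value is trapped between averages over two longer
intervals nearby. This gives a bias--variance bound, which we integrate. The
only substantial results cited are the $L^2$ maximal inequalities of Doob and
of Hardy and Littlewood; no covering numbers, chaining, symmetrization or
peeling are used. The proof works under the original conditions, loses no
logarithmic factor, and gives a finite-sample bound in expectation.
\end{abstract}

\section{Introduction}

A predictor of treatment effects is calibrated if, among the individuals who
receive a given prediction, the average effect equals that prediction. This
property allows a decision-maker to take predictions at face value even when
they come from an imperfect model. To obtain it, \citet{vdl2023} adapted
isotonic calibration \citep{zadrozny2002} to causal problems by regressing a
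doubly-robust pseudo-outcome on the initial predictions. Their main theorem
states that, with $\ell$ calibration observations, the mean squared calibration
error is of order $\ell^{-2/3}$ plus the squared norm of a product of nuisance
errors. The average effect need not be monotone in the initial prediction.
Bounded variation suffices.

The original proof rests on empirical process theory. Score equations turn the
calibration error into an empirical process evaluated at a random function, and
a separate lemma controls the variation of that function. The proof then calls
on the metric entropy of monotone functions, the preservation of entropy under
Lipschitz maps \citep[both from][]{vdvw1996}, and a localized maximal
inequality, and it ends with a peeling argument.

Several later works study related guarantees. \citet{vdl2024} obtain the same
rate for inverse propensity weights. \citet{vdl2026} analyze isotonic
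calibration in semisupervised inference, again through the entropy of monotone
and bounded-variation functions. \citet{whitehouse2024} reduce causal
calibration to ordinary calibration, taking the rate of the ordinary calibrator
as an input. \citet{rossellini2026} give an elementary argument that counts the
blocks of the fit. It needs no variation condition, but it is restricted to
binary outcomes, and its rate for the mean absolute calibration error is
$\ell^{-1/6}(\log\ell)^{1/2}$, where the theorem considered here gives
$\ell^{-1/3}$. We know of no earlier proof of this theorem that avoids entropy
bounds.

Our method is closest to the classical risk analysis of isotonic regression by
\citet{meyer2000} and especially \citet{zhang2002}. From that work we borrow
the plan of trapping a fitted value between local averages, controlling these
with a martingale inequality, and letting the window width depend on the
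location. There, the fit is compared with a fixed monotone target, which under
misspecification is the monotone projection of the regression function
\citep{chatterjee2015}. For calibration, the target is the true mean over the
fit's own block, which is random and need not be monotone. Our contribution is
the observation that the plan still works once long and short blocks are
treated separately (Lemma~\ref{lem:window}).

Sections~\ref{sec:setup} and~\ref{sec:method} recall the setting and the
procedure. Section~\ref{sec:theory} states the theorem and explains the idea of
the proof, which is given in full in Appendix~\ref{app:proofs}.

\section{Statistical Setup}\label{sec:setup}

\subsection{Notation and Definitions}

We keep the notation of \citet{vdl2023}. The data are $n$ independent copies of
$O=(W,A,Y)\sim P$, consisting of covariates $W$, a treatment $A\in\{0,1\}$ and
a real outcome $Y$. Write
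\[
\pi_0(w):=P(A=1\mid W=w),\qquad \mu_0(a,w):=E(Y\mid A=a,W=w),
\]
and $\tau_0(w):=\mu_0(1,w)-\mu_0(0,w)$. Under the usual causal assumptions,
$\tau_0$ is the conditional average treatment effect $E(Y_1-Y_0\mid W=\cdot\,)$.
The symbol $\norm{\cdot}$ stands for the norm of $L^2(P)$.

\subsection{Measuring Calibration}

A predictor is a measurable real function $\tau$ of the covariates. Its
calibration function and calibration error are
\[
\gamma_0(\tau,w):=E[\tau_0(W)\mid\tau(W)=\tau(w)],\qquad
\CAL(\tau):=\norm{\gamma_0(\tau,\cdot)-\tau}^2 .
\]
For a predictor learned from data, both are computed with the data held fixed,
so the calibration error is a random variable.

\section{Causal Isotonic Calibration}\label{sec:method}

Split the data into a training set $\mathcal{E}_m$ of size $m$ and a
calibration set $\mathcal{C}_\ell=\{O_1,\dots,O_\ell\}$. From estimates $\pi_m$
and $\mu_m$ of $\pi_0$ and $\mu_0$, form the pseudo-outcome
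\[
\chi_m(o):=\mu_m(1,w)-\mu_m(0,w)
+\frac{a-\pi_m(w)}{\pi_m(w)[1-\pi_m(w)]}\,[y-\mu_m(a,w)].
\]
Given an initial predictor $\tau$, Algorithm~1 of \citet{vdl2023} returns
$\tau_n^*:=\theta_n^*\circ\tau$, where
\begin{equation}\label{eq:iso}
\theta_n^*\in\argmin_{\theta\ \mathrm{nondecreasing}}\
\sum_{i=1}^{\ell}\,[\chi_m(O_i)-\theta(\tau(W_i))]^2 .
\end{equation}
The fitted values are extended to $\mathbb{R}$ as a right-continuous step
function with jumps only at observed predictions, so that every value of
$\theta_n^*$ is one of the fitted values. Any other nondecreasing extension
with this last property would serve equally well.

\section{Theoretical Properties}\label{sec:theory}

The following five conditions are those of \citet{vdl2023}.

\begin{condition}[bounded outcomes]\label{c1}
For some constant $M$, $|Y|\le M$ almost surely.
\end{condition}

\begin{condition}[positivity]\label{c2}
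For some $\epsilon>0$, $\epsilon<\pi_0(W)<1-\epsilon$ almost surely.
\end{condition}

\begin{condition}[sample splitting]\label{c3}
The estimates $\pi_m$ and $\mu_m$ are computed from $\mathcal{E}_m$ alone.
\end{condition}

\begin{condition}[bounded estimates]\label{c4}
For some positive constants $\eta,\alpha$ and every $m$, almost surely
$\eta<\pi_m(W)<1-\eta$, $|\mu_m(A,W)|<\alpha$ and $|\tau(W)|<\alpha$.
\end{condition}

\begin{condition}[bounded variation]\label{c5}
We have $\gamma_0(\tau,\cdot)=\theta_0\circ\tau$ for a function
$\theta_0:\mathbb{R}\to\mathbb{R}$ whose total variation is at most $V<\infty$.
\end{condition}

Nothing else is assumed about the law of $\tau(W)$, which in particular may
have atoms. Conditions~\ref{c1}, \ref{c2} and~\ref{c4} imply that
$|\chi_m(O)|$ and $|\tau_0(W)|$ are almost surely at most
$B:=2\alpha+(M+\alpha)/\eta$.

\begin{theorem}[Calibration rate]\label{thm:main}
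There is an absolute constant $C$ such that, under
Conditions~\ref{c1}--\ref{c5} and for all $m,\ell\ge1$, almost surely
\begin{equation}\label{eq:main}
E[\CAL(\tau_n^*)\mid\mathcal{E}_m]\ \le\
C\left[\left\{\frac{B^2(B+V)}{\ell}\right\}^{2/3}
+\frac{\norm{(\pi_m-\pi_0)(\mu_m-\mu_0)}^2}{\epsilon\,\eta^2}\right].
\end{equation}
In particular,
$\CAL(\tau_n^*)=O_P\big(\ell^{-2/3}+\norm{(\pi_m-\pi_0)(\mu_m-\mu_0)}^2\big)$.
\end{theorem}

The last assertion is Theorem~1 of \citet{vdl2023}. Because the proof
conditions on $\mathcal{E}_m$, it also covers their extension to a predictor
$\tau$ learned from $\mathcal{E}_m$, with Condition~\ref{c5} imposed for almost
every training set.

The idea is as follows. Measure the length of an interval of predictions by its
probability, and fix a point $u$ and a width $h$. The calibration error at $u$
is the gap between the fitted value and the true mean over the block containing
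$u$. If that block has length at least $h$, the gap is the error of a sample
mean over an interval of length at least $h$. If the block is shorter, extend
it to the right until it is that long. The sample mean over the extension is at
least the fitted value, and the true mean has moved by at most the variation of
$\theta_0$ near $u$. Extending to the left gives the opposite inequality. In
both cases, the error at $u$ is at most
\[
\text{(variation of $\theta_0$ within distance $h$ of $u$)}
\ +\ \text{(noise of order $(\ell h)^{-1/2}$)}
\ +\ \text{(nuisance bias)}.
\]
Choosing $h$ to balance the first two terms and integrating over $u$ gives the
rate $\ell^{-2/3}$.

The same proof shows that Condition~\ref{c5} is needed only for the rate.

\begin{corollary}[Consistency without bounded variation]\label{cor}
For a fixed predictor $\tau$, under Conditions~\ref{c1}--\ref{c4},
$\CAL(\tau_n^*)=o_P(1)+O_P\big(\norm{(\pi_m-\pi_0)(\mu_m-\mu_0)}^2\big)$ as
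$\ell\to\infty$.
\end{corollary}

\section{Conclusion}

The calibration rate of causal isotonic calibration follows from a pointwise
bias--variance bound. Working at one point is what removes the need for
entropy: the relevant intervals all contain that point, so they split into two
nested families, and nested families give martingales. The proof never needs to
know how many blocks the fit has or how regular its calibration function is.
Only its last step is causal, so it also applies to ordinary isotonic
calibration with bounded outcomes.

We have not tried to optimize constants, and we do not revisit the results of
\citet{vdl2023} on median aggregation and mean squared error. We also leave
open whether the rate $\ell^{-2/3}$ holds without Condition~\ref{c5}.

\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Notation \& definitions}

For an interval $J\subset(0,1)$ of length $|J|>0$, write
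$\av{\phi}{J}:=|J|^{-1}\int_J\phi(s)\,ds$. We use two textbook inequalities.
\begin{itemize}
\item \emph{Doob} \citep[Section~4.4]{durrett2019}. A square-integrable
martingale $M_1,\dots,M_k$ satisfies $E\max_jM_j^2\le4EM_k^2$.
\item \emph{Hardy--Littlewood} \citep[Chapter~I, Theorem~1]{stein1970}. For
$\phi\in L^2(0,1)$, the maximal function
$\mathcal{M}\phi(u):=\sup_{J\ni u}\av{|\phi|}{J}$ satisfies
$\int_0^1(\mathcal{M}\phi)^2\le c\int_0^1\phi^2$, with $c$ an absolute
constant. (The reference uses intervals centered at $u$, which changes the
maximal function by a factor of at most two.)
\end{itemize}

Throughout, we condition on $\mathcal{E}_m$. Put $X:=\tau(W)$ and
$Z:=\chi_m(O)$. By Condition~\ref{c3}, the calibration pairs $(X_i,Z_i)$ are
independent copies of $(X,Z)$. Dividing $Y$ and $\mu_m$ by $B$ divides $Z$,
$\theta_n^*$, $\theta_0$ and $V$ by $B$, so it suffices to prove
\eqref{eq:main} with $B$ replaced by $1$ when $|Z|\le1$ and
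$|\theta_0(X)|\le1$. Then $|\theta_n^*|\le1$ as well, since otherwise
truncation would reduce the sum in \eqref{eq:iso}.

We work on the quantile scale. Let $F$ and $Q$ be the distribution and quantile
functions of $X$, and let $\xi$ be uniform on $(0,1)$ and independent of $O$.
Then $U:=F(X-)+\xi\,[F(X)-F(X-)]$ is uniform on $(0,1)$ and $X=Q(U)$ almost
surely \citep[Proposition~2.1]{ruschendorf2009}. By the independence of $\xi$,
$E(Z\mid U)=E(Z\mid X)$. Give each observation its own independent $\xi_i$,
and let $P$ and $P_\ell$ denote the law of $(U,Z)$ and its empirical
counterpart. Define
\[
f(u):=\theta_0(Q(u)),\qquad \beta(u):=E(Z\mid U=u)-f(u).
\]

The finitely many level sets of $\theta_n^*\circ Q$ are intervals, which we
call \emph{blocks}. If $u$ lies in a block $I$ of positive length, set
$e(u):=\theta_n^*(Q(u))-\av{f}{I}$, and otherwise set $e(u):=0$. Since
$\av{f}{I}$ is the mean of $\tau_0(W)$ on the corresponding level set of
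$\tau_n^*$,
\[
\CAL(\tau_n^*)=\int_0^1e(u)^2\,du .
\]

Finally, for $0<s<1$, let $G(s)$ be the variation of $\theta_0$ on
$(-\infty,Q(s)]$. Set $G:=-2$ on $(-\infty,0]$ and $G:=V+2$ on $[1,\infty)$;
these two extra jumps will take care of the boundary. For $h>0$, let
$\omega_h(u):=G(u+h)-G(u-h)$. As $G$ is nondecreasing with total increase
$V+4$,
\begin{equation}\label{eq:omega}
\omega_h\ge0\qquad\text{and}\qquad\int_{\mathbb{R}}\omega_h(u)\,du=2h(V+4).
\end{equation}

\subsection{Technical lemmas}

In both lemmas, we fix $u\in(0,1)$ and $0<h<\min(u,1-u)$, and we call an
interval $J\subset(0,1)$ \emph{admissible} if $u\in J$ and $|J|\ge h$. The
first lemma is deterministic. Its sign conditions are instances of the
classical characterization of isotonic regression \citep{barlow1972}, and we
derive them directly.

\begin{lemma}\label{lem:window}
Suppose the block $I$ containing $u$ has positive length, and let
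$v:=\theta_n^*(Q(u))$. There are admissible intervals $J_+$ and $J_-$ such that
\[
\pm P_\ell[(Z-v)1(U\in J_\pm)]\ge0
\qquad\text{and}\qquad
|\av{f}{J_\pm}-\av{f}{I}|\le\omega_h(u).
\]
\end{lemma}

\begin{proof}
Let $J_+:=\{s\in(0,1):Q(s)\in S\}$, where $S$ is the interval
\[
S:=\begin{cases}
\{x:\theta_n^*(x)=v\} & \text{if }|I|\ge h,\\
\{x:\theta_n^*(x)\ge v,\ x\le Q(u+h)\} & \text{if }|I|<h.
\end{cases}
\]
In both cases $S$ is an initial segment of $\{\theta_n^*\ge v\}$. As
$\theta_n^*$ takes finitely many values, $\theta_n^*-\delta1_S$ is
nondecreasing for small $\delta>0$. The right derivative of its squared error
at $\delta=0$ is therefore nonnegative, that is,
$P_\ell[(Z-\theta_n^*(X))1_S(X)]\ge0$. Since $\theta_n^*\ge v$ on $S$, the sign
condition follows.

If $|I|\ge h$, then $J_+=I$ and nothing remains to be shown. If $|I|<h$, then
$I\subset(u-h,u+h)$. The interval $J_+$ contains $[u,u+h]$, so it is
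admissible, and by monotonicity its points to the left of $u$ belong to $I$.
Hence $Q$ maps both $I$ and $J_+$ into $[Q(u-h),Q(u+h)]$. Any two values of
$\theta_0$ on that interval differ by at most $\omega_h(u)$, and so do the two
averages.

The construction of $J_-$ is the mirror image: use $\theta_n^*+\delta1_S$, with
$S:=\{x:\theta_n^*(x)\le v,\ x\ge Q(u-h)\}$ when $|I|<h$.
\end{proof}

The second lemma controls the noise. It uses the well-known martingale property
of ratios of empirical to true probabilities \citep{shorack1986}.

\begin{lemma}\label{lem:noise}
There is a random variable $N$ with $(EN^2)^{1/2}\le48(\ell h)^{-1/2}$ such
that, for all admissible $J$ and all $v\in[-1,1]$,
\[
\big|(P_\ell-P)[(Z-v)1(U\in J)]\big|\le N\,|J| .
\]
\end{lemma}

\begin{proof}
Let $H_1\supset\dots\supset H_k$ be sets with $P(H_k)\ge h$. Given which
observations lie in each of $H_1,\dots,H_j$, an observation in $H_j$ lies in
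$H_{j+1}$ with probability $P(H_{j+1})/P(H_j)$. The ratios
$P_\ell(H_j)/P(H_j)$ thus form a martingale with mean one, and the last ratio
has variance at most $1/(\ell h)$. By Doob's inequality,
\begin{equation}\label{eq:doob}
E\max_j\,\{P_\ell(H_j)/P(H_j)-1\}^2\le4/(\ell h).
\end{equation}

Fix $z\in[-1,1]$ and let $D:=\{u-h\le U<u\}$. For $K$ empty or a subinterval of
$[u,1)$ containing $u$, form the disjoint union
$H_K:=D\cup\{Z\ge z,\ U\in K\}$, and put
\[
R_z:=\sup_K|P_\ell(H_K)/P(H_K)-1| .
\]
The sets $H_K$ are nested, and $h\le P(H_K)\le h+|K|$. Every nonempty $K$ is a
monotone limit of intervals $[u,u+q]$ with $q$ rational, so the supremum can be
taken over a countable family. By \eqref{eq:doob} and monotone convergence,
$ER_z^2\le4/(\ell h)$. For admissible $J$ and $K=J\cap[u,1)$, subtracting
$D=H_\emptyset$ from $H_K$ gives
\[
|(P_\ell-P)(Z\ge z,\ U\in K)|\le R_z\{P(H_K)+P(D)\}\le3R_z|J| .
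\]
The same argument, with $D:=\{u\le U<u+h\}$, handles $J\cap(0,u)$ and produces
a variable $R_z'$. With $T_z:=3(R_z+R_z')$, we obtain
\[
|(P_\ell-P)(Z\ge z,\ U\in J)|\le T_z|J|,
\qquad (ET_z^2)^{1/2}\le12(\ell h)^{-1/2}.
\]
Since $Z-v=\int_{-1}^11(Z\ge z)\,dz-(1+v)1(Z\ge-1)$, we may take
$N:=\int_{-1}^1T_z\,dz+2T_{-1}$. Minkowski's inequality gives the bound on
$(EN^2)^{1/2}$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: a pointwise bound.} We claim that, for all $u\in(0,1)$ and $h>0$,
\begin{equation}\label{eq:pointwise}
\{Ee(u)^2\}^{1/2}\le\omega_h(u)+48(\ell h)^{-1/2}+\mathcal{M}\beta(u).
\end{equation}
If $h\ge\min(u,1-u)$, this holds because $|e(u)|\le2\le\omega_h(u)$. Otherwise,
whenever the block of $u$ has positive length, Lemmas~\ref{lem:window}
and~\ref{lem:noise} give
\[
0\le\frac{P_\ell[(Z-v)1(U\in J_+)]}{|J_+|}
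\le\av{f}{J_+}+\av{\beta}{J_+}-v+N
\le-e(u)+\omega_h(u)+\mathcal{M}\beta(u)+N .
\]
The interval $J_-$ bounds $-e(u)$ in the same way. Thus
$|e(u)|\le\omega_h(u)+\mathcal{M}\beta(u)+N$ in all cases, and
\eqref{eq:pointwise} follows.

\emph{Step 2: integration.} Let $d(u)$ be the positive part of
$\{Ee(u)^2\}^{1/2}-\mathcal{M}\beta(u)$. Given $t>0$, choose
$h=48^2/(\ell t^2)$, so that \eqref{eq:pointwise} yields $d\le\omega_h+t$. By
Markov's inequality and \eqref{eq:omega}, the set $\{u\in(0,1):d(u)>2t\}$ has
measure at most $2h(V+4)/t=\kappa/t^3$, where $\kappa:=2\cdot48^2(V+4)/\ell$.
Therefore
\[
\int_0^1d(u)^2\,du\le\int_0^\infty8t\min(1,\kappa/t^3)\,dt=12\kappa^{2/3}.
\]
Fubini's theorem and the Hardy--Littlewood inequality now give
\begin{equation}\label{eq:integrated}
E\int_0^1e^2\ \le\ 2\int_0^1d^2+2\int_0^1(\mathcal{M}\beta)^2
\ \le\ 24\kappa^{2/3}+2c\int_0^1\beta^2 .
\end{equation}

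\emph{Step 3: the nuisance bias.} This step is the usual doubly-robust
calculation \citep{kennedy2023,vdl2023}. With
$\Delta_a:=\mu_m(a,\cdot)-\mu_0(a,\cdot)$, the function
$b:=E(Z\mid W=\cdot\,)-\tau_0$ satisfies
\[
b=\Delta_1-\Delta_0-\frac{\pi_0}{\pi_m}\Delta_1+\frac{1-\pi_0}{1-\pi_m}\Delta_0
=(\pi_m-\pi_0)\left(\frac{\Delta_1}{\pi_m}+\frac{\Delta_0}{1-\pi_m}\right).
\]
By Conditions~\ref{c2} and~\ref{c4},
$b^2\le2\epsilon^{-1}\eta^{-2}(\pi_m-\pi_0)^2\{\pi_0\Delta_1^2+(1-\pi_0)\Delta_0^2\}$.
Since $\beta(U)=E[b(W)\mid X]$, Jensen's inequality gives
\[
\int_0^1\beta^2\le\norm{b}^2
\le\frac{2}{\epsilon\,\eta^2}\norm{(\pi_m-\pi_0)(\mu_m-\mu_0)}^2 .
\]
Substituting into \eqref{eq:integrated} proves \eqref{eq:main}. The $O_P$
statement follows by applying Markov's inequality given $\mathcal{E}_m$ and
then averaging over $\mathcal{E}_m$.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor}}

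\begin{proof}
Steps 1 and 2 use only that $\theta_0$ is bounded and has finite variation.
Hence \eqref{eq:integrated} remains true if, in the definitions of $f$,
$\beta$, $e$ and $G$, we replace $\theta_0$ by any step function
$g:\mathbb{R}\to[-1,1]$ with finitely many jumps, and $V$ by its variation
$V_g$. This replacement moves $\beta$ by $\rho_g:=\norm{g(X)-\theta_0(X)}$ in
$L^2(0,1)$. It moves $e$ by at most $\rho_g$, because averaging over blocks is
a contraction. For an absolute constant $C'$, it follows that
\[
E[\CAL(\tau_n^*)\mid\mathcal{E}_m]
\le C'\inf_g\Big[\{(1+V_g)/\ell\}^{2/3}+\rho_g^2\Big]+C'\norm{b}^2 .
\]
Step functions are dense in $L^2$ of the law of $X$, so the infimum, which is
nonrandom, tends to zero as $\ell\to\infty$. Step 3 and Markov's inequality
complete the proof.
\end{proof}

\end{document}
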